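# Uniform Risk Expansions and Exact Domination of Bayesian Predictive Densities When Data and Target Variables Have Different Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kullback–Leibler prediction of $M$ target variables from $N$ observations with a different distribution. For $M=1$, Komaki (2015) expressed the limiting risk difference between two priors through the Laplacian of a predictive metric. For uniformly regular models, we extend this formula to every $M$, with an error bound that holds on the whole noncompact parameter space. The relevant metric is a convex combination of the predictive and Fisher–Rao metrics. We then determine when geometry forces exact, rather than asymptotic, domination. The Bayesian predictive density of a prior is inadmissible for every regular pair of models and all large $N$ if and only if the prior is bounded below by a prior with a spectral gap. A superharmonic function is not sufficient: in every dimension $d\ge3$, there are regular models whose volume element prior is asymptotically dominated but admissible for every $N$ and $M$.

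## 1. Introduction

Let $x^N=(x(1),\dots,x(N))$ and $y^M=(y(1),\dots,y(M))$ be independent random samples from $p(x\mid\theta)$ and $\tilde p(y\mid\theta)$, which share an unknown $d$-dimensional parameter $\theta\in\Theta$. We observe $x^N$ and predict $y^M$ by a density $\hat p(y^M;x^N)$, with risk
$$
R(\theta,\hat p)=\mathrm E_\theta\log\frac{\tilde p(y^M\mid\theta)}{\hat p(y^M;x^N)} .
$$
A prior $\pi$, possibly improper, gives the Bayesian predictive density
$$
\tilde p_\pi(y^M\mid x^N)=\int\tilde p(y^M\mid\theta)\,\pi(\mathrm d\theta\mid x^N),
$$
whose risk we denote by $R(\theta,\pi)$. One density *dominates* another if its risk is nowhere larger and somewhere smaller. A density is *admissible* if no predictive density dominates it.

Let $g$ and $\tilde g$ be the Fisher–Rao metrics of the two models. Komaki (2015) introduced the predictive metric $\mathring g=g\tilde g^{-1}g$, with volume element $\pi_{\rm P}$ and Laplacian $\mathring\Delta$. Building on Komaki (1996), Hartigan (1998), and Fushiki et al. (2004), he showed that, for $M=1$ and fixed $\theta$,
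$$
N^2\{R(\theta,f\pi_{\rm P})-R(\theta,\pi_{\rm P})\}=2\,\frac{\mathring\Delta\sqrt f}{\sqrt f}+\mathrm o(1). \tag{1}
$$
A non-constant positive superharmonic function therefore yields a prior that improves on $\pi_{\rm P}$ asymptotically. For $p=\tilde p$, this is due to Komaki (2006). In that case Sweeting et al. (2006) treat arbitrary $M$, uniformly on compact sets, and Hartigan (2010) studies admissibility for the limiting risk. For $p\ne\tilde p$ and growing $M$, Yano and Komaki (2015) obtain the leading term of the risk, which does not involve the prior.

Formula (1) does not give domination at any sample size, because the required $N$ may be unbounded in $\theta$. Komaki (2006, Section 4) raised the problem of connecting the asymptotic and exact theories. Exact results are known for models with special structure, such as normal models (George et al., 2006; Brown et al., 2008; Kobayashi and Komaki, 2008; George and Xu, 2008) and Gamma models with unequal shapes (Li and Komaki, 2026). They agree with (1), and with the connection between admissibility and recurrence developed by Brown (1971, 1979) and Eaton (1992).

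Here we treat general pairs of models under uniform regularity conditions. We replace (1) by an inequality valid for all $\theta$ and $M$. We then find the necessary and sufficient geometric condition for exact domination to hold throughout this class of models. It is strictly stronger than the existence of a non-constant positive superharmonic function.

Section 2 states the assumptions and a uniform one-step expansion. Section 3 gives the extension of (1) and the criterion for exact domination. Section 4 contains three examples. The theorems are proved in the Appendix.

## 2. A uniform expansion of the risk of predictive densities

Uniformity is measured by a background metric $\gamma$. We assume that $(\Theta,\gamma)$ is a connected, complete, noncompact Riemannian manifold of bounded geometry. That is, the injectivity radius is positive, and the curvature and all its covariant derivatives are bounded. After rescaling, the injectivity radius exceeds 10. The distance $r(\theta,\xi)$, the open balls $B(\theta,R)$, the volume $\mathrm dV$, the derivative $\nabla$, and norms all refer to $\gamma$.

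A positive function $f$ is *moderate* if $\nabla^k\log f$ is bounded for each $k\ge1$. We identify a prior with its density with respect to $\mathrm dV$, and put
$$
\operatorname{div}_\pi X=(\pi|\gamma|^{1/2})^{-1}\sum_i\partial_i(\pi|\gamma|^{1/2}X^i).
$$

A model $p(x\mid\theta)$, smooth in $\theta$, is *regular* if it satisfies the following two conditions.

**(A1)** When $p(x\mid\theta)>0$, let $H(x,\theta)$ be the least $H\ge1$ such that, on $B(\theta,1/H)$, we have $p(x\mid\cdot)>0$ and $|\nabla^k\log p(x\mid\cdot)|\le H$ for $1\le k\le8$. Then $\sup_\theta\mathrm E_\theta H^m<\infty$ for every $m$. The identities $\mathrm E_\theta(\partial^\alpha p/p)=0$ hold for $1\le|\alpha|\le3$. The Fisher–Rao metric $g$ can be differentiated once under the integral sign, and $g$ and all its covariant derivatives are bounded.

**(A2)** There are $c,C>0$ such that $g\ge c\gamma$ and the affinity $A(\theta,\xi)=\int\sqrt{p(x\mid\theta)p(x\mid\xi)}\,\mathrm dx$ satisfies
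$$
1-Cr^2\le A(\theta,\xi)\le\exp\{-c\min(r,r^2)\},\qquad r=r(\theta,\xi).
$$

We speak of a *regular pair* when both $p$ and $\tilde p$ are regular. In that case $\pi_{\rm P}$ is moderate, and it is bounded above and below by positive constants. No invariance or exponential family structure is assumed. Models with a boundary at finite Fisher–Rao distance, such as the Poisson model, are not covered.

Fix any $K>0$. The size of the derivatives of a function $h$ near $\theta$ is measured by
$$
\|h\|_\theta=\sup_{\xi\in\Theta}\ \mathrm e^{-Kr(\theta,\xi)}\sum_{k=1}^7|\nabla^kh(\xi)| .
$$
Unless stated otherwise, the positive constants $c,C,n_0,N_0$ depend only on $\Theta$, $K$, the models, and bounds for the derivatives of the log prior densities.

**Theorem 1.** Let $p$ and $\tilde p$ satisfy (A1). Let $z$ consist of $n$ independent observations, each from $p$ or $\tilde p$, at least half of which come from a model satisfying (A2). Let $y$ be one further independent observation from $\tilde p$. Write $I$ for the total Fisher information of $z$, and put $G=I^{-1}\tilde gI^{-1}$.

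Let $\pi$ and $f$ be moderate, let $a$ be smooth with $\|a\|_\theta<\infty$, and put $\bar a(z)=\int a(\xi)\,\pi(\mathrm d\xi\mid z)$. Then, for all $n\ge n_0$ and $\theta\in\Theta$,
$$
\left|\mathrm E_\theta\!\left[\bar a(z)\log\frac{\tilde p_\pi(y\mid z)}{\tilde p_{f\pi}(y\mid z)}\right]
-2\,\frac{\operatorname{div}_\pi(aG\,\partial\sqrt f)}{\sqrt f}(\theta)\right|
\le\frac C{n^3}\bigl(|a(\theta)|+\|a\|_\theta\bigr)\|\log f\|_\theta . \tag{2}
$$

For $a=1$, the expectation is the risk difference between $f\pi$ and $\pi$. The error is proportional to the local sizes of $a$ and of the derivatives of $\log f$. This lets us control improvements that vanish at infinity.

## 3. Exact domination based on the predictive metric

For a regular pair, define
$$
s=\frac M{N+M},\qquad g_s=(1-s)\,\mathring g+s\,g,\qquad \Delta_{s,\pi}u=\operatorname{div}_\pi(g_s^{-1}\partial u).
$$
We also use this notation for $s=0$, so that $\Delta_{0,\pi_{\rm P}}=\mathring\Delta$.

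**Theorem 2.** For a regular pair and moderate $\pi$ and $f$, the inequality
$$
\left|\frac{N(N+M)}M\{R(\theta,f\pi)-R(\theta,\pi)\}-2\,\frac{\Delta_{s,\pi}\sqrt f}{\sqrt f}(\theta)\right|\le\frac CN\,\|\log f\|_\theta \tag{3}
$$
holds for all $N\ge N_0$, all $M\ge1$, and all $\theta\in\Theta$.

For $M\le N$, the target model need only satisfy (A1). Its Fisher information may then be singular, and $g_s^{-1}$ is read as $g^{-1}\tilde g\{(1-s)g+s\tilde g\}^{-1}$.

Taking $M=1$ and $\pi=\pi_{\rm P}$ gives (1), with a remainder that is $\mathrm O(N^{-1})$ uniformly on $\Theta$. As $M$ increases, the metric moves along a line segment from the predictive metric to the Fisher–Rao metric of the data.

The bottom of the spectrum of $-\Delta_{s,\pi}$ is
$$
\lambda_s(\pi)=\inf_{0\ne\varphi\in C_c^\infty(\Theta)}\frac{\int g_s^{-1}(\partial\varphi,\partial\varphi)\,\mathrm d\pi}{\int\varphi^2\,\mathrm d\pi}.
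$$
We say that $\pi$ has a *spectral gap* if this number is positive. All the metrics $g_s$ are uniformly equivalent to $\gamma$, so this property depends neither on $s$ nor on the regular pair.

We use two standard facts about a moderate $\pi$.

**(E1)** The equation $\Delta_{s,\pi}u=-\lambda_s(\pi)u$ has a positive solution. Indeed, a nonnegative Schrödinger operator on a complete noncompact manifold annihilates some positive function (Fischer-Colbrie and Schoen, 1980, Theorem 1). Conjugation by the square root of the density of $\pi$ relative to the volume of $g_s$ puts $-\Delta_{s,\pi}-\lambda_s(\pi)$ in this form.

**(E2)** If $W$ and all its derivatives are bounded, every positive solution of $\Delta_{s,\pi}u=Wu$ is moderate. The bounds are uniform in $s$ and $u$, and depend on $W$ only through its bounds. This follows from the Harnack inequality and the interior Schauder estimates on unit balls (Gilbarg and Trudinger, 2001).

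**Corollary 1.** Consider a regular pair and a moderate $\pi$, and let $N\ge N_0$ and $M\ge1$.

(a) If $u$ is moderate and $\Delta_{s,\pi}u\le-\lambda u$, then
$$
R(\theta,\pi)-R(\theta,u^2\pi)\ge\frac sN\Bigl(2\lambda-\frac CN\Bigr)\quad\text{for every }\theta .
$$
Such a $u$ exists for $\lambda=\lambda_s(\pi)$. In particular, if $\pi$ has a spectral gap, another Bayesian predictive density dominates $\tilde p_\pi$ for all large $N$ and all $M$.

(b) Every predictive density $\hat p$ satisfies
$$
\inf_\theta\{R(\theta,\pi)-R(\theta,\hat p)\}\le\frac sN\Bigl(2\lambda_s(\pi)+\frac CN\Bigr).
$$

*Proof.* Part (a) follows from (3), (E1), and (E2).

For (b), put $\lambda=\lambda_s(\pi)$ and let $0<\eta<1$. Choose $\varphi\in C_c^\infty$ with Rayleigh quotient below $\lambda+\eta$. Choose $\chi\in C_c^\infty$, with $0\le\chi\le1$, that equals one on the support of $\varphi$ and has derivative bounds independent of $\varphi$. The operator $-\Delta_{s,\pi}-\eta\chi$ has spectrum below $\lambda$, while its essential spectrum lies in $[\lambda,\infty)$. It therefore has a positive eigenfunction $u$, with $\int u^2\mathrm d\pi=1$ and eigenvalue in $[\lambda-\eta,\lambda)$.

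We have $-\Delta_{s,\pi}u\le(\lambda+\eta)u$, and $u$ is moderate uniformly in $\eta$ by (E2). By (3),
$$
R(\theta,\pi)\le R(\theta,u^2\pi)+\frac sN\Bigl(2\lambda+2\eta+\frac CN\Bigr).
$$
The prior $u^2\pi$ is proper, and its risk is bounded by Lemma A1. Its Bayesian predictive density minimizes the integrated risk, so $\inf_\theta\{R(\theta,u^2\pi)-R(\theta,\hat p)\}\le0$. Let $\eta\to0$. ∎

The use of positive eigenfunctions in second-order decision theory goes back to Levit (1985). Oda and Komaki (2021) use them for prediction.

Exact domination can also occur without a spectral gap. The decisive condition is the following.

**(G)** There is a moderate prior $w\le\pi$ that has a spectral gap.

**Theorem 3.** (a) Let $\pi$ be moderate and satisfy (G). For every regular pair there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $M\ge1$, some predictive density $\hat p$ satisfies
$$
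R(\theta,\hat p)\le R(\theta,\pi)-\frac c{N^2}\,\frac{w(\theta)}{\pi(\theta)}\qquad\text{for every }\theta .
$$

(b) There is a regular pair on $\Theta$ with the following property. For every moderate $\pi$ that does not satisfy (G), the density $\tilde p_\pi$ is admissible for all $N\ge1$ and $M\ge1$.

Consequently, for moderate $\pi$, condition (G) holds if and only if, for every regular pair, $\tilde p_\pi$ is inadmissible for all large $N$.

The density in (a) is explicit. Put $a=w/\pi$, and let $u>0$ solve $\Delta_{0,w}u=-\lambda_0(w)u$. Predict $y(1)$ by
$$
\{1-\bar a(x^N)\}\,\tilde p_\pi(y\mid x^N)+\bar a(x^N)\,\tilde p_{u^2\pi}(y\mid x^N), \tag{4}
$$
and predict the remaining variables by $\tilde p_\pi(\,\cdot\mid x^N,y(1))$. This density need not be Bayesian.

When (G) fails, particular models may still admit an improvement. Part (b) shows that regularity and superharmonic functions cannot guarantee one.

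## 4. Examples

**Example 1. Euclidean parameter spaces**

Normal models with a common unknown mean and known covariance matrices form a regular pair on $\mathbb R^d$. Here
$$
\frac Ns\,g_s=\{(Ng)^{-1}-(Ng+M\tilde g)^{-1}\}^{-1},
$$
which is the metric in the finite-sample theorem of Kobayashi and Komaki (2008). Theorem 2 shows that the same expression governs all regular pairs.

The exact domination known for normal models does not extend to all regular pairs. Suppose that the $\pi$-measure of $B(0,R)$ grows subexponentially, and let $w\le\pi$. For each $\delta>0$, the function $\mathrm e^{-\delta|\theta|}$ lies in $L^2(w)$ and has Euclidean Rayleigh quotient $\delta^2$. Truncating and smoothing it shows that $w$ has no spectral gap. Hence (G) fails, in particular for $\pi_{\rm P}$.

Now let $d\ge3$ and take the pair in Theorem 3(b). By uniform ellipticity, $\mathring\Delta$ has a Green function comparable to $|\theta-\xi|^{2-d}$ (Littman et al., 1963). Let $u$ be one plus the potential of $\mathrm e^{-|\theta|^2}$. Then $u$ is bounded, it is moderate by the Schauder estimates, and $\mathring\Delta u<0$ everywhere. For $f=u^2$, the limit in (1) is therefore strictly negative at every $\theta$. Nevertheless, $\tilde p_{\pi_{\rm P}}$ is admissible for every $N$ and $M$.

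**Example 2. Location-scale models**

Let $\theta=(\mu,\sigma)$ and $\gamma=(\mathrm d\mu^2+\mathrm d\sigma^2)/\sigma^2$. Let each of $p$ and $\tilde p$ be a normal, logistic, or Student location-scale family.

By invariance, regularity need only be checked at $\theta=(0,1)$. There $H$ is bounded in the Student case and grows polynomially in $x$ in the other cases, which gives (A1). For (A2), symmetry of the affinity lets us take $\xi=(\mu,\sigma)$ with $\sigma\le1$, so that $\mathrm e^r\le(\mu^2+2)/\sigma$. Every event $E$ satisfies $A\le P_\theta(E)^{1/2}+P_\xi(E^c)^{1/2}$. Take $E=\{|x-\mu|\le\sigma^{1/2}\}$ if $\sigma\le\mathrm e^{-r/2}$, and $E=\{|x-\mu|\le|\mu|/2\}$ otherwise. This gives $A\le C\mathrm e^{-cr}$. For bounded $r$, (A2) follows from identifiability and nonsingularity of $g$.

Write $g_{\sigma\sigma}=b/\sigma^2$ and $\tilde g_{\sigma\sigma}=\tilde b/\sigma^2$. Then $g_s$ is a hyperbolic metric of curvature $-1/b_s$, where $b_s=(1-s)b^2/\tilde b+sb$. Its volume is proportional to $\pi_{\rm P}$, and $\lambda_s(\pi_{\rm P})=1/(4b_s)$.

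Let $b_s^{1/2}\rho$ be the $g_s$-distance from a fixed centre, and put $f=1/(\cosh\rho+k)$ with $0\le k\le1$. For $s=0$, these give the priors recommended by Komaki (2015), and his computation yields
$$
2\,\frac{\Delta_{s,\pi_{\rm P}}\sqrt f}{\sqrt f}=-\frac1{b_s}\Bigl\{\frac12+kf+\frac32(1-k^2)f^2\Bigr\}\le-\frac1{2b_s}.
$$
Each derivative of $\cosh\rho$ is $\mathrm O(\cosh\rho)$, so these functions are uniformly moderate. By Corollary 1, they all give exact domination of $\pi_{\rm P}$ for $N\ge N_0$, with $N_0$ independent of $M$, $k$, and the centre. Their uniform gain is optimal up to a factor $1+\mathrm O(N^{-1})$.

Moreover, $\pi_{\rm P}$ has a spectral gap for *every* regular pair on the hyperbolic plane. Exact domination therefore persists when the two models have no common symmetry.

**Example 3. Covering manifolds**

Let $\Theta$ be a normal Riemannian covering of a compact manifold, with infinite deck group $\Gamma$, and let $\pi=\pi_{\rm P}$. Non-constant positive superharmonic functions exist if and only if $\Gamma$ grows faster than quadratically (Varopoulos et al., 1992). There is a spectral gap if and only if $\Gamma$ is nonamenable (Brooks, 1981). Condition (G) lies between these two properties: *it holds if and only if $\Gamma$ has exponential growth.*

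Necessity follows as in Example 1. For sufficiency, we use the theorem of Lyons (1995) that a Cayley graph has a spanning tree whose branching number equals the growth rate of the group. By the max-flow min-cut theorem, there are then $\kappa>1$ and a nonzero flow $\vartheta$ from the root with $0\le\vartheta(v)\le C\kappa^{-|v|}$. Here $|v|$ is the depth of $v$, and $\vartheta(v)$ equals the sum of $\vartheta$ over the children of $v$.

Identify $\Gamma$ with an orbit in $\Theta$, and let $v^-$ be the parent of $v$. Put $m_v=\kappa^{|v|}\vartheta(v)$ and $\varphi_v=\int_{B(v,1)}\varphi\,\mathrm dV$, where $0\le\varphi\in C_c^\infty$. The weights of the children of $v$ sum to $\kappa m_v$, so
$$
(\kappa-1)\sum_vm_v\varphi_v\le\sum_{|v|\ge1}m_v|\varphi_{v^-}-\varphi_v|\le C\sum_vm_v\int_{B(v,R)}|\nabla\varphi|\,\mathrm dV
$$
for a fixed $R$, by the Poincaré inequality. Lemma A2 now gives (G).

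## Appendix. Proofs of Theorems 1, 2, and 3

We use three standard consequences of bounded geometry.

- Balls have at most exponential volume growth. For $\delta\le1$, a ball of radius $R$ can be partitioned into at most $C\mathrm e^{CR}\delta^{-d}$ sets of diameter at most $\delta$.
- If $B$ is a ball of radius $R$ and $\varphi_B$ is the mean of $\varphi$ over $B$, then $\int_B|\varphi-\varphi_B|\,\mathrm dV\le C_R\int_B|\nabla\varphi|\,\mathrm dV$ (Buser, 1982).
- By Laplacian comparison, the $\gamma$-Laplacian of $\{1+r(v,\cdot)^2\}^{1/2}$ is at most a constant $C_0$ in the weak sense, uniformly in $v$.

### A.1. Posterior tails

**Lemma A1.** Let $z$ consist of $n$ independent observations from models satisfying (A1), at least a third of which come from a model satisfying (A2). Let $\pi$ be moderate. For any $L,k,m\ge1$ there are $n_0$ and $C$ such that, for $n\ge n_0$ and every $\theta$, the posterior is almost surely proper and
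$$
\Bigl\|\int_{r(\theta,\xi)>n^{-1/2}\log n}\mathrm e^{Lr(\theta,\xi)}\,\pi(\mathrm d\xi\mid z)\Bigr\|_{L^m(P_\theta)}\le Cn^{-k}. \tag{5}
$$
Moreover, the risks in Theorem 2 are bounded in $\theta$ for each $N\ge N_0$ and each permitted $M$.

*Proof.* Normalize $\pi(\theta)=1$, and put $\Lambda(\xi)=p(z\mid\xi)/p(z\mid\theta)$. Define the shells
$$
S_0=\{n^{-1/2}\log n<r(\theta,\cdot)<1\},\qquad S_j=\{j\le r(\theta,\cdot)<j+1\}\quad(j\ge1).
$$
Put $e_0=n^{-1}\log^2n$ and $e_j=j$. For the model satisfying (A2), we have $A(\theta,\cdot)\le\mathrm e^{-ce_j}$ on $S_j$.

Partition $S_j$ into at most $n^C\mathrm e^{Cj}$ cells, each of diameter at most a small multiple of $\mathrm e^{-ce_j/2}-\mathrm e^{-ce_j}$. By (A2), Hellinger distance is at most $Cr$, and its square is convex. Hence every mixture of this model over a cell $D$ has affinity at most $\mathrm e^{-ce_j/2}$ with the density at $\theta$.

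We now apply the convex hull argument of Le Cam (1986). Under a mixture over $D$ of the joint densities, the conditional density of each observation given its predecessors is again a mixture over $D$. Integrating out the observations from last to first gives
$$
\mathrm E_\theta\Bigl(\int_D\Lambda\,\mathrm d\pi\Bigr)^{1/2}\le\pi(D)^{1/2}\mathrm e^{-cne_j/6}.
$$
Summing over the cells,
$$
\mathrm E_\theta\Bigl(\int_{S_j}\Lambda\,\mathrm d\pi\Bigr)^{1/2}\le n^C\mathrm e^{Cj-cne_j/6}. \tag{6}
$$

Put $T=\int\Lambda\,\mathrm d\pi$. Since $\mathrm E_\theta\Lambda\le1$ on the remaining central ball, (6) shows that $\mathrm E_\theta T^{1/2}$ is bounded in $\theta$ for large $n$. In particular, the posterior is proper.

Let $H_*$ be the sum of $H$ over the observations. Then $|\log\Lambda|\le1$ on $B(\theta,1/H_*)$, so $T\ge cH_*^{-d}$ and $\mathrm E_\theta T^{-1/2}\le n^C$. By the Cauchy–Schwarz inequality and (6),
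$$
\mathrm E_\theta\,\pi(S_j\mid z)^m\le\mathrm E_\theta\,\pi(S_j\mid z)^{1/4}\le n^C\mathrm e^{Cj-cne_j/12}.
$$
Minkowski's inequality now gives (5).

The two moment bounds for $T$ show that $\mathrm E_\theta|\log T|$ is bounded in $\theta$. The last assertion follows because $R(\theta,\pi)=\mathrm E_\theta\log T(x^N)-\mathrm E_\theta\log T(x^N,y^M)$. ∎

### A.2. Proof of Theorem 1

*Step 1. Reduction to a bilinear estimate.* For a moderate prior $\pi'$, put
$$
D_{\pi'}h=\int h(\xi)\,\pi'(\mathrm d\xi\mid z,y)-\int h(\xi)\,\pi'(\mathrm d\xi\mid z).
$$
We shall prove that, for smooth $h$,
$$
\bigl|\mathrm E_\theta[\bar a\,D_{\pi'}h]+\operatorname{div}_{\pi'}(aG\,\partial h)(\theta)\bigr|\le Cn^{-3}\bigl(|a(\theta)|+\|a\|_\theta\bigr)\|h\|_\theta . \tag{7}
$$

To deduce (2), let $h=\log f$ and $\pi_\tau=\mathrm e^{\tau h}\pi$. These priors are uniformly moderate for $0\le\tau\le1$. Differentiation in $\tau$ gives
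$$
\log\frac{\tilde p_{f\pi}(y\mid z)}{\tilde p_\pi(y\mid z)}=\int_0^1D_{\pi_\tau}h\,\mathrm d\tau .
$$
Lemma A1 justifies this differentiation and the use of Fubini's theorem. Also,
$$
\int_0^1\operatorname{div}_{\pi_\tau}(aG\,\partial h)\,\mathrm d\tau
=\operatorname{div}_\pi(aG\,\partial h)+\frac a2\,G(\partial h,\partial h)
=2\,\frac{\operatorname{div}_\pi(aG\,\partial\sqrt f)}{\sqrt f}.
$$
Thus (7) implies (2). By bilinearity, we may assume in (7) that $\|h\|_\theta\le1$ and $|a(\theta)|+\|a\|_\theta\le1$.

*Step 2. Expansion with a uniform remainder.* Put $\varepsilon=n^{-1/2}$ and $J=I/n$, so that $c\gamma\le J\le C\gamma$. Take normal coordinates at $\theta$, and transform them linearly into coordinates $t$ in which $J(0)$ is the identity. Let $\ell(t)$ be the log-likelihood of $z$, and define
$$
\kappa_\alpha=n^{-1}\mathrm E_\theta\partial^\alpha\ell(0),\qquad Z_\alpha=\varepsilon\{\partial^\alpha\ell(0)-n\kappa_\alpha\},\qquad1\le|\alpha|\le7 .
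$$
Then $\kappa_i=0$, $\kappa_{ij}=-\delta_{ij}$, and $\mathrm E_\theta Z_iZ_j=\delta_{ij}$. The $Z_\alpha$ are normalized sums of independent centred variables with bounded moments. Their moments are therefore bounded, and every monomial of odd degree in $Z=(Z_\alpha)$ has expectation $\mathrm O(\varepsilon)$.

Write $X=\mathrm O_*(\varepsilon^k)$ if, for every $m\ge1$ and $\eta>0$, we have $\|X\|_{L^m}=\mathrm O(\varepsilon^{k-\eta})$ uniformly in $\theta$. Consider any of the three posterior means in (7). Let $\varrho(t)$ be the log density of its prior with respect to $\mathrm dt$, with $\log\tilde p(y\mid t)$ added if we condition on $y$. We claim that the posterior mean equals
$$
\sum_{j=0}^6\varepsilon^jQ_j+\mathrm O_*(\varepsilon^7). \tag{8}
$$
Here the $Q_j$ are the coefficients of the formal Laplace expansion. They are polynomials, with bounded coefficients, in $Z$ and the derivatives $\varrho_\alpha=\partial^\alpha\varrho(0)$.

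Fix a small $\delta>0$. Let $\Omega$ be the event that all the $|Z_\alpha|$, and the values of $H$ for all $n+1$ observations, are at most $n^\delta$. Then $P_\theta(\Omega^c)=\mathrm O(n^{-k})$ for every $k$. The posterior mean has bounded moments by (5), and so do the $Q_j$. We may therefore discard $\Omega^c$.

Substitute $t=\varepsilon u$. Both $|h-h(\theta)|$ and $|a-a(\theta)|$ are at most $\mathrm e^{(K+1)r(\theta,\cdot)}$. By (5), conditioning the posterior on $|u|\le n^{2\delta}$ changes the mean by $\mathrm O_*(\varepsilon^k)$ for every $k$. On this region and on $\Omega$, Taylor's theorem shows that the log posterior density is, up to a constant,
$$
-\frac12\sum_i(u_i-Z_i)^2+\sum_{j=1}^5\varepsilon^jP_j+\mathrm O(\varepsilon^6n^{C\delta}),
$$
where $C$ does not depend on $\delta$ and
$$
P_j=\sum_{|\alpha|=j+2}\frac{\kappa_\alpha u^\alpha}{\alpha!}+\sum_{|\alpha|=j+1}\frac{Z_\alpha u^\alpha}{\alpha!}+\sum_{|\alpha|=j}\frac{\varrho_\alpha u^\alpha}{\alpha!}.
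$$

The non-Gaussian part is $\mathrm O(\varepsilon n^{C\delta})$. We may thus expand its exponential, and the reciprocal of the normalizing integral, with error $\mathrm O(\varepsilon^6n^{C\delta})$. The function being averaged, minus its value at $0$, is $\mathrm O(\varepsilon n^{2\delta})$, and we expand it to degree six. The total error is $\mathrm O(\varepsilon^7n^{C\delta})$. Since $|Z_i|\le n^\delta$, extending the Gaussian integrals to $\mathbb R^d$ costs less than any power of $\varepsilon$. As $\delta$ is arbitrary, (8) follows.

The formal expansion is invariant under $(\varepsilon,u,Z)\mapsto(-\varepsilon,-u,-Z)$, so $Q_j$ has parity $(-1)^j$ in $Z$. The coefficients of $\bar a\,D_{\pi'}h$ inherit this parity. Since $y$ is independent of $Z$, the terms of orders $\varepsilon^5$ and $\varepsilon^6$ both have expectation $\mathrm O(\varepsilon^6)$. So does the remainder. It remains to compute the expectation of the formal series through order $\varepsilon^4$.

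*Step 3. The leading term.* Repeated indices are now summed, and subscripts on $h$, $a$, and $\varrho$ denote derivatives at $0$. The symbols $\langle\cdot\rangle$, $\operatorname{Cov}$, and $\varrho$ refer to the formal expansion of $\pi'(\cdot\mid z)$. Gaussian integration against $1+\varepsilon P_1$ gives
$$
\begin{aligned}
\mu^j&:=\langle t^j\rangle=\varepsilon Z_j+\varepsilon^2\{Z_{jk}Z_k+\tfrac12\kappa_{jkl}(Z_kZ_l+\delta_{kl})+\varrho_j\}+\cdots,\\
\mu^{jk}&:=\langle t^jt^k\rangle=\varepsilon^2(\delta_{jk}+Z_jZ_k)+\cdots,\\
c^i&:=\operatorname{Cov}(h,t^i)=\varepsilon^2h_i+\varepsilon^3\{h_{ik}Z_k+h_l(Z_{il}+\kappa_{ilk}Z_k)\}+\cdots,\\
c^{jk}&:=\operatorname{Cov}(h,t^jt^k)=\varepsilon^3(h_jZ_k+h_kZ_j)+\cdots .
\end{aligned}
$$
Similarly, $\bar a=a(0)+\varepsilon a_jZ_j+\cdots$.

Put $Y(t)=\tilde p(y\mid t)/\tilde p(y\mid0)$. Then $D_{\pi'}h=\operatorname{Cov}(h,Y)/\langle Y\rangle$. The derivatives of $Y$ at $0$ of orders one to three have mean zero. Define $\tilde\Gamma_{jki}=\mathrm E(Y_{jk}Y_i)$ and $\tilde T_{ijk}=\mathrm E(Y_iY_jY_k)$. Expanding $1/\langle Y\rangle$ and averaging over $y$, we obtain, through order $\varepsilon^4$,
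$$
-\mathrm E_yD_{\pi'}h=\tilde g_{ij}c^i\mu^j+\tfrac12\tilde\Gamma_{jki}(c^i\mu^{jk}+c^{jk}\mu^i)-\tilde T_{ijk}c^i\mu^j\mu^k . \tag{9}
$$

Differentiating the Fisher informations and using (A1) gives
$$
\partial_kJ_{ij}=-\kappa_{ijk}-\mathrm E_\theta Z_{ij}Z_k,\qquad
\partial_j\tilde g_{ij}=\tilde\Gamma_{jji}+\tilde\Gamma_{ijj}-\tilde T_{ijj}.
$$
The lowest term of (9) is $\varepsilon^3\tilde g_{ij}h_iZ_j$, which has mean zero. At order $\varepsilon^4$, the first term of (9) has expected coefficient
$$
\tilde g_{ij}\bigl(h_{ij}+h_i\varrho_j-h_i\partial_kJ_{jk}-h_l\partial_jJ_{il}\bigr).
$$
The other two terms contribute $h_i(\tilde\Gamma_{jji}+\tilde\Gamma_{ijj}-\tilde T_{ijj})=h_i\partial_j\tilde g_{ij}$. The factor $\bar a$ multiplies these contributions by $a(0)$ and adds $\tilde g_{ij}h_ia_j$. Since $\partial_k(J^{-1})=-\partial_kJ$ at $0$, the total is
$$
\varepsilon^4\,\mathrm e^{-\varrho}\,\partial_j\bigl\{\mathrm e^{\varrho}a\,(J^{-1}\tilde gJ^{-1})^{jl}\,\partial_lh\bigr\}\Big|_{t=0}=\operatorname{div}_{\pi'}(aG\,\partial h)(\theta).
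$$
This proves (7). ∎

### A.3. Proof of Theorem 2

We have $\tilde p_\pi(y^M\mid x^N)=\prod_{m=0}^{M-1}\tilde p_\pi(y(m+1)\mid x^N,y^m)$. Apply Theorem 1 to each factor, with $a=1$, $n=N+m$, and information $I_m=Ng+m\tilde g$. Its hypotheses hold if both models are regular. They also hold if $p$ is regular, $\tilde p$ satisfies (A1), and $M\le N$.

The tensor
$$
I_m^{-1}\tilde gI_m^{-1}-(I_m^{-1}-I_{m+1}^{-1})=I_m^{-1}\tilde gI_m^{-1}\tilde gI_{m+1}^{-1}
$$
and its first derivative are $\mathrm O((N+m)^{-3})$. We may therefore replace $G$ in (2) by $I_m^{-1}-I_{m+1}^{-1}$ without changing the form of the error. These tensors sum to
$$
I_0^{-1}-I_M^{-1}=\frac sN\,g^{-1}\tilde g\{(1-s)g+s\tilde g\}^{-1}=\frac sN\,g_s^{-1}.
$$
The errors are summed by
$$
\sum_{m=0}^{M-1}\frac1{(N+m)^3}\le\frac2N\sum_{m=0}^{M-1}\frac1{(N+m)(N+m+1)}=\frac{2s}{N^2}.
$$
Multiplying by $N/s=N(N+M)/M$ gives (3). ∎

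### A.4. Proof of Theorem 3

*Proof of (a).* The function $u$ in (4) exists and is moderate, by (E1) and (E2). Since $a=w/\pi$ is moderate, we can choose $K$ so that $\|a\|_\theta\le Ca(\theta)$ for all $\theta$. Also $0\le\bar a\le1$, so concavity of the logarithm gives
$$
R(\theta,\pi)-R(\theta,\hat p)\ge\mathrm E_\theta\Bigl[\bar a(x^N)\log\frac{\tilde p_{u^2\pi}(y(1)\mid x^N)}{\tilde p_\pi(y(1)\mid x^N)}\Bigr].
$$
Apply Theorem 1 with $z=x^N$. Then $G=N^{-2}\mathring g^{-1}$, and
$$
\operatorname{div}_\pi(aG\,\partial u)=aN^{-2}\Delta_{0,w}u=-aN^{-2}\lambda_0(w)u .
$$
The gain is therefore at least $a(\theta)\{2\lambda_0(w)N^{-2}-CN^{-3}\}$, and $\lambda_0(w)>0$. ∎

Part (b) needs two lemmas. The first derives (G) from a weighted inequality.

**Lemma A2.** Let $\pi$ be moderate, and let $\mathcal V\subset\Theta$ have a bounded number of points in each unit ball. Let $0\le m_v\le C\pi(v)$, $v\in\mathcal V$, be numbers that are not all zero. Suppose that, for some $R$ and all nonnegative $\varphi\in C_c^\infty$,
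$$
\sum_vm_v\int_{B(v,1)}\varphi\,\mathrm dV\le C\sum_vm_v\int_{B(v,R)}|\nabla\varphi|\,\mathrm dV . \tag{10}
$$
Then $\pi$ satisfies (G).

*Proof.* Put $\rho_v=\{1+r(v,\cdot)^2\}^{1/2}$ and $E_v=\mathrm e^{-L\rho_v}$. Testing the Laplacian comparison inequality against $\varphi E_v$ gives
$$
L\int|\nabla\rho_v|^2\varphi E_v\,\mathrm dV\le C_0\int\varphi E_v\,\mathrm dV+\int|\nabla\varphi|E_v\,\mathrm dV .
$$
Outside $B(v,1)$ we have $|\nabla\rho_v|^2\ge1/2$ almost everywhere. Hence, for $L\ge2C_0+2$,
$$
\int\varphi E_v\,\mathrm dV\le\int|\nabla\varphi|E_v\,\mathrm dV+\frac L2\int_{B(v,1)}\varphi\,\mathrm dV .
$$

Put $w_0=\sum_vm_vE_v$. Since $\log\pi$ is Lipschitz and volume growth is at most exponential, we have $0<w_0\le C\pi$ for large $L$. Multiply the last display by $m_v$, sum over $v$, and use (10). This gives $\int\varphi\,\mathrm dw_0\le C\int|\nabla\varphi|\,\mathrm dw_0$. Applying this to $\varphi^2$ and using the Cauchy–Schwarz inequality, we get
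$$
\int\varphi^2\,\mathrm dw_0\le4C^2\int|\nabla\varphi|^2\,\mathrm dw_0 .
$$
Finally, $\log w_0$ is Lipschitz. Smoothing by a partition of unity with uniformly bounded supports and derivatives produces a moderate $w$ comparable to $w_0$. A small multiple of $w$ verifies (G). ∎

The second lemma constructs the models. Only finitely many outcomes are possible near each parameter value. This choice is suggested by the result of Gutmann (1982) that the Stein effect cannot occur on finite sample spaces.

For count vectors $\alpha$ and $\beta$ with totals $N$ and $M$, let $L_{\alpha\beta}(\theta)$ be the probability that $x^N$ and $y^M$ have these counts.

**Lemma A3.** Let $\mathcal V$ be a maximal $1$-separated subset of $\Theta$, and let $\mathcal X=\mathcal V\times\{1,\dots,d\}\times\{+,-\}$. Write $v(x)$ for the first component of $x\in\mathcal X$, and put
$$
\mathcal X_v=\{x:r(v(x),v)\le3\},\qquad D_v=B(v,1/8).
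$$
There is a regular pair with sample space $\mathcal X$ and the following properties.

(i) The functions $p(x\mid\cdot)$ and $\tilde p(x\mid\cdot)$ vanish outside $B(v(x),4)$.

(ii) For each $\theta$, the supports of both distributions lie in a single $\mathcal X_v$. For $\theta\in D_v$, both supports equal $\mathcal X_v$, and all the nonzero probabilities are at least $c$.

(iii) For all $N,M$, all $v$, and all real $k_{\alpha\beta}$,
$$
\sum_{\alpha,\beta\text{ supported in }\mathcal X_v}|k_{\alpha\beta}|\le C_{N,M}\int_{D_v}\Bigl|\sum_{\alpha,\beta}k_{\alpha\beta}L_{\alpha\beta}\Bigr|\,\mathrm dV .
$$

*Proof. Construction.* Let $e(t)=\mathrm e^{-1/t}$ for $t>0$, and $e(t)=0$ otherwise. Put $\zeta(t)=e(2-t)/\{e(2-t)+e(t-1)\}$, which equals one for $t\le1$ and zero for $t\ge2$. With $r_v=r(v,\cdot)$, define
$$
\psi_v=\zeta(r_v)\prod_{v'\ne v}\{1-\zeta(4r_{v'})\},\qquad\chi_v=\psi_v\Big/\sum_{v'}\psi_{v'} .
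$$
The balls $B(v,1)$ cover $\Theta$ and the balls $B(v,1/2)$ are disjoint, so $\sum_v\psi_v\ge1$. The function $\chi_v$ equals one on $B(v,1/4)$ and vanishes outside $B(v,2)$.

Let $t_v$ be normal coordinates at $v$, and define a probability vector by
$$
p^0((v,j,\pm)\mid\cdot)=\chi_v\,\frac{3\pm t_v^j}{6d}.
$$
Let $k_0$ bound the sizes of the sets $\mathcal X_v$. Number the elements of $\mathcal X_v$ by $i_v(x)=1,\dots,|\mathcal X_v|$, beginning with the elements $(v,j,\pm)$ in a fixed order. Choose real numbers $\omega_1,\dots,\omega_{2k_0}$ that are linearly independent over $\mathbb Q$. For a small $\eta>0$, put
$$
q_x=p^0(x\mid\cdot)+\eta\sum_{v:\,x\in\mathcal X_v}\zeta(8r_v)\exp(\omega_{i_v(x)}t_v^1).
$$
Define $\tilde q_x$ in the same way, with $\omega_{k_0+i_v(x)}$ in place of $\omega_{i_v(x)}$. Normalize $q$ and $\tilde q$ to obtain $p$ and $\tilde p$.

The term added at $v$ vanishes outside $B(v,1/4)$. Also, for $\theta\in B(v,1)$, the support of $p^0$ lies in $\mathcal X_v$. Properties (i) and (ii) follow.

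*Condition (A1).* The functions $\zeta$ and $1-\zeta$ satisfy $|\nabla^k\psi|\le C_{k,\delta}\psi^{1-\delta}$ for all $k\ge1$ and $0<\delta<1$. This property is preserved by the compositions, finite sums, products, and normalizations above. It therefore holds for $p(x\mid\cdot)$, uniformly in $x$.

In particular, $p(x\mid\cdot)^\delta$ is Lipschitz, so it stays above half its value at $\theta$ on $B(\theta,c\,p(x\mid\theta)^\delta)$. It follows that $H(x,\theta)\le C_\delta\,p(x\mid\theta)^{-8\delta}$. At most $k_0$ outcomes are possible at $\theta$, so the choice $\delta=1/(8m)$ bounds $\mathrm E_\theta H^m$. The functions $\sqrt{p(x\mid\cdot)}$ are smooth with bounded derivatives, and all sums are locally finite. This gives the rest of (A1), and also the lower bound for $A$ in (A2).

*Condition (A2).* Given $\theta$, choose $v$ with $\chi_v(\theta)\ge1/k_0$. The functions $\chi_v$ and $\chi_vt_v^j$ are linear functionals of $p^0$ with bounded coefficients. If $\|p^0_\theta-p^0_\xi\|_1<1/(2k_0)$, then $\chi_v(\xi)>1/(2k_0)$, and taking ratios gives $|t_v(\theta)-t_v(\xi)|\le C\|p^0_\theta-p^0_\xi\|_1$. Thus
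$$
\|p^0_\theta-p^0_\xi\|_1\ge c\min\{1,r(\theta,\xi)\}.
$$
The difference $p-p^0$ has $\ell^1$ norm and Lipschitz constant $\mathrm O(\eta)$. For small $\eta$, the same lower bound therefore holds for $p$, with a smaller $c$.

Letting $\xi\to\theta$ and using the Cauchy–Schwarz inequality gives $g\ge c\gamma$. Finally, $1-A\ge\|p_\theta-p_\xi\|_1^2/8$, and $A=0$ for $r\ge8$. This proves (A2). The same arguments apply to $\tilde p$.

*Property (iii).* On $D_v$, the functions $q_x$ and $\tilde q_x$, $x\in\mathcal X_v$, have the form $U_i(t)+\eta\,\mathrm e^{\omega_it^1}$. The $U_i$ are polynomials, and each function has its own $\omega_i$.

These functions are algebraically independent. Indeed, suppose a polynomial $P$ annihilates them, and write $P(U(t)+\eta X)=\sum_\nu c_\nu(t)X^\nu$. Then $\sum_\nu c_\nu(t)\,\mathrm e^{(\nu\cdot\omega)t^1}=0$ on an open set. The numbers $\nu\cdot\omega$ are distinct and the $c_\nu$ are polynomials, so every $c_\nu$ vanishes. Hence $P=0$.

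On $D_v$, the nonzero $L_{\alpha\beta}$ are positive multiples of the distinct monomials $q^\alpha\tilde q^\beta$, divided by a common positive function. They are therefore linearly independent. In the coordinates $t_v$, this finite family depends only on $|\mathcal X_v|\le k_0$, and $\mathrm dV$ is uniformly comparable to $\mathrm dt_v$. Equivalence of norms in finite dimensions gives (iii). ∎

*Proof of (b).* Take the pair in Lemma A3. Suppose that $\hat p$ dominates $\tilde p_\pi$ for some $N$ and $M$. We show that $\pi$ satisfies (G). Constants may now depend on $N$ and $M$.

Call $(x^N,y^M)$, or its pair of count vectors, *possible* if it has positive probability for some $\theta$. Such a sample lies in some $\mathcal X_v$. Integrating over $D_v$ shows that its marginal mass is at least $c\pi(v)$, while the marginal mass of $x^N$ is at most $C\pi(v)$ by (i). Hence $\tilde p_\pi(y^M\mid x^N)\ge c$ on possible samples, and $\tilde p_\pi$ has finite risk.

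Restricting $\hat p$ to possible samples and renormalizing does not increase its risk, so assume that this has been done. The function $k=\hat p/\tilde p_\pi-1$ is bounded. Let $k_{\alpha\beta}$ be its average over the samples with possible counts $(\alpha,\beta)$, and put
$$
F_\alpha=\sum_\beta k_{\alpha\beta}L_{\alpha\beta},\qquad F=\sum_\alpha F_\alpha .
$$
Since $k\ge\log(1+k)$,
$$
F(\theta)=\mathrm E_\theta k\ge R(\theta,\pi)-R(\theta,\hat p)\ge0,
$$
and $F$ is not identically zero. Both predictive densities have total mass one, so
$$
\int F_\alpha\,\mathrm d\pi=0\quad\text{for each }\alpha. \tag{11}
$$

For each $\alpha$, choose an outcome $x$ occurring in $\alpha$ and set $v(\alpha)=v(x)$. Put $B_v=B(v,4)$, so that $F_\alpha$ vanishes outside $B_{v(\alpha)}$. Define
$$
m_v=\pi(v)\sum_{\alpha:\,v(\alpha)=v}\ \sum_\beta|k_{\alpha\beta}| .
$$
This sum has a bounded number of terms. Hence $m_v\le C\pi(v)$, and the $m_v$ are not all zero.

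A possible pair with $v(\alpha)=v$ is supported in some $\mathcal X_{v'}$ with $r(v,v')\le3$, and then $D_{v'}\subset B_v$. Property (iii) and the inequality $F\ge0$ give the first bound below, and (i) gives the second:
$$
m_v\le C\int_{B_v}F\,\mathrm d\pi,\qquad\sup_{B_v}F\pi\le C\sum_{v':\,r(v,v')\le8}m_{v'} . \tag{12}
$$

Let $0\le\varphi\in C_c^\infty$, and let $\varphi_v$ be its mean over $B_v$ with respect to $\mathrm dV$. By (11) and the Poincaré inequality,
$$
\int\varphi F\,\mathrm d\pi=\sum_\alpha\int(\varphi-\varphi_{v(\alpha)})F_\alpha\,\mathrm d\pi\le C\sum_vm_v\int_{B_v}|\nabla\varphi|\,\mathrm dV . \tag{13}
$$
By (12) and the Poincaré inequality again,
$$
m_v\varphi_v\le C\int_{B_v}\varphi F\,\mathrm d\pi+C\sum_{v':\,r(v,v')\le8}m_{v'}\int_{B_v}|\nabla\varphi|\,\mathrm dV .
$$
Sum over $v$, using (13) and the bounded overlap of the balls $B_v$. Since $\int_{B(v,1)}\varphi\,\mathrm dV\le C\varphi_v$, we obtain (10) with $R=12$. Lemma A2 shows that $\pi$ satisfies (G). ∎
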